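\documentclass{IEEEtran}

\usepackage{cite}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{dsfont}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\bigO}{\mathcal{O}}
\newcommand{\one}{\mathds{1}}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{A short proof of quasi-consensus in the irreducible Friedkin-Johnsen model when the susceptibility weights approach one}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider the Friedkin-Johnsen model with an irreducible row stochastic influence matrix. A theorem of Pironti states that, when the susceptibility weights approach $1$ along a fixed direction, the static gain matrix converges to an explicit rank one matrix, with an error at most proportional to the distance of the weights from $1$. We prove this theorem by solving one linear system and checking one matrix identity. The same identity shows that the constant of proportionality can be chosen independently of the direction.
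\end{abstract}

\section{Introduction}
In the Friedkin-Johnsen (FJ) model~\cite{Friedkin}, the opinions of $n$ agents evolve according to
\begin{equation} \label{eq:FJ}
y(k+1)=(I-\Sigma)Wy(k)+\Sigma y_0\,,\quad y(0)=y_0\,.
\end{equation}
We take the influence matrix $W$ to be row stochastic and irreducible, and $\Sigma=\diag(\sigma_1,\dots,\sigma_n)$ with $0<\sigma_i<1$. The number $1-\sigma_i$ is the susceptibility weight of agent $i$. The opinions converge to $Hy_0$, where
\begin{equation} \label{eq:H}
H=(I-W+\Sigma W)^{-1}\Sigma
\end{equation}
is the static gain matrix.

Setting $\Sigma=0$ turns~\eqref{eq:FJ} into the DeGroot model~\cite{DeGroot}, but makes~\eqref{eq:H} meaningless, because $I-W$ is singular. Pironti~\cite[Theorem~1]{Pironti} showed that, as $\Sigma\to0$ along a fixed direction, $H$ is within $\bigO(\max_i\sigma_i)$ of a matrix with identical rows. The final opinions are then almost equal, a situation called \emph{quasi-consensus}. For equal weights, the limit was already given in the tutorial~\cite{Prosku}.

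We know of three routes to the general statement. The proof in~\cite{Pironti} subtracts an auxiliary rank one matrix from $H$ and inverts the difference by the Sherman-Morrison formula. It then expands the result, shows by a spectral argument that the leading coefficient is nonsingular, and inverts again.

The theorem also follows from an earlier Laurent expansion for perturbed stochastic matrices~\cite[Lemma~1]{ABN}. The proof of that expansion takes the existence of the series from the general theory of~\cite{AHH}, and then matches coefficients. In~\cite[Section~4.2]{AHS} it is applied to the matrix~\eqref{eq:H}, in the setting of PageRank, with $\sigma_i$ proportional to a power of the degree of node $i$.

Finally, Jacobsen and Tien~\cite[Theorem~5]{JT} give an exact formula for $(L+zD)^{-1}$, where $L$ is the Laplacian of a strongly connected graph, $D$ is a positive diagonal matrix and $z>0$. Their proof rests on a special generalized inverse of $L$ and on the direct sum decompositions of Langenhop~\cite{Langenhop}. To apply it here, one must also reduce the perturbation $\Sigma W$ to a diagonal one.

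Our contribution is a proof that needs none of this machinery. We rewrite~\eqref{eq:H} as a quotient of two matrices in which the denominator tends to the identity, and the limit and the rate can then be read off together. The only tool is a Poisson equation, that is, a linear system with matrix $I-W$. This tool is classical, and Remark~\ref{rem:credit} says what we borrow.

Section~\ref{sec:prel} states the assumptions and two elementary facts. Section~\ref{sec:main} contains the proof and its consequences, Section~\ref{sec:num} works out an example, and Section~\ref{sec:concl} concludes.

\section{Notation and Preliminaries} \label{sec:prel}
We write $\one$ for the column vector of ones, and we use the matrix norm $\|A\|=\max_i\sum_j|a_{ij}|$. The notation $A(\epsilon)=\bigO(\epsilon)$ means that $\|A(\epsilon)\|/\epsilon$ stays bounded as $\epsilon\to0^+$. Since all matrix norms are equivalent, this agrees with the definition in~\cite{Pironti}, which uses the spectral norm.

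If $\|A\|<1$, then $I-A$ is invertible and
\begin{equation} \label{eq:geom}
(I-A)^{-1}=I+A+A^2+\cdots\,.
\end{equation}
In particular, $(I+\epsilon X)^{-1}=I+\bigO(\epsilon)$ for every fixed square matrix $X$.

\begin{assumption} \label{ass:W}
$W\in\mathbb{R}^{n\times n}$ has nonnegative entries, satisfies $W\one=\one$, and is irreducible, i.e.\ its directed graph is strongly connected.
\end{assumption}

Such a matrix has a unique nonnegative vector $\alpha$ with $\alpha^TW=\alpha^T$ and $\alpha^T\one=1$ (see~\cite[Chap.~8]{Meyer}). This fact is needed to state the theorem, and it is the only part of Perron-Frobenius theory that we use.

\begin{lemma} \label{lem:range}
Under Assumption~\ref{ass:W}, the equation $(I-W)Z=B$ has a solution $Z$ for every vector or matrix $B$ with $\alpha^TB=0$.
\end{lemma}
\begin{proof}
Let $Wx=x$. If $x_i$ is a largest entry of $x$, then $x_i=\sum_jw_{ij}x_j$ forces $x_j=x_i$ whenever $w_{ij}>0$. By irreducibility, $x$ is a multiple of $\one$. Hence the range of $I-W$ has dimension $n-1$. It lies in the hyperplane $\{b:\alpha^Tb=0\}$, so it equals this hyperplane, which contains every column of $B$.
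\end{proof}

\begin{assumption} \label{ass:Sigma}
$\Sigma=\diag(\sigma_1,\dots,\sigma_n)$, with $0<\sigma_i<1$ for every $i$.
\end{assumption}

Under the two assumptions, $\|(I-\Sigma)W\|=1-\min_i\sigma_i<1$. Therefore the inverse in~\eqref{eq:H} exists, and the iteration~\eqref{eq:FJ} converges to its fixed point $\bar y=Hy_0$.

Following~\cite{Pironti}, we put $\sigma_M=\max_i\sigma_i$ and $\Sigma=\sigma_M\tilde\Sigma$. Unless otherwise stated, the direction $\tilde\Sigma$ is fixed, and $H=H(\sigma_M)$ is a function of $\sigma_M\in(0,1)$. The limit matrix will be
\begin{equation} \label{eq:barH}
\bar H=\one\frac{\alpha^T\tilde\Sigma}{\alpha^T\tilde\Sigma\one}\,.
\end{equation}
The denominator is positive, since it is a weighted average of the diagonal entries of $\tilde\Sigma$. Directly from~\eqref{eq:barH},
\begin{equation} \label{eq:two}
W\bar H=\bar H\,,\qquad \alpha^T\tilde\Sigma(I-\bar H)=0\,.
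\end{equation}

\section{Main results} \label{sec:main}
We can now prove Theorem~1 of~\cite{Pironti}. As in that paper, $W$ is not required to be primitive.

\begin{theorem} \label{thm:main}
Under Assumptions~\ref{ass:W} and~\ref{ass:Sigma},
\begin{equation*}
H(\sigma_M)=\bar H+\bigO(\sigma_M)\,.
\end{equation*}
\end{theorem}
\begin{proof}
By~\eqref{eq:two} and Lemma~\ref{lem:range}, there is a matrix $Z$, independent of $\sigma_M$, such that
\begin{equation} \label{eq:poisson}
(I-W)Z=\tilde\Sigma(I-\bar H)\,.
\end{equation}
Using~\eqref{eq:poisson} and $W\bar H=\bar H$, we compute
\begin{align*}
&(I-W+\Sigma W)(\bar H+\sigma_MZ)\\
&\qquad=\Sigma(I-\bar H)+\Sigma(\bar H+\sigma_MWZ)\\
&\qquad=\Sigma(I+\sigma_MWZ)\,.
\end{align*}
By the definition~\eqref{eq:H} of $H$, this says that
\begin{equation} \label{eq:key}
\bar H+\sigma_MZ=H(I+\sigma_MWZ)\,.
\end{equation}
For small $\sigma_M$ the last factor has inverse $I+\bigO(\sigma_M)$, so
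\begin{equation*}
H=(\bar H+\sigma_MZ)(I+\sigma_MWZ)^{-1}=\bar H+\bigO(\sigma_M)\,.\qedhere
\end{equation*}
\end{proof}

\begin{corollary} \label{cor:consensus}
Under Assumptions~\ref{ass:W} and~\ref{ass:Sigma}, and for fixed $y_0$, the final opinions in~\eqref{eq:FJ} satisfy
\begin{equation*}
\bar y_i=\frac{\alpha^T\tilde\Sigma y_0}{\alpha^T\tilde\Sigma\one}+\bigO(\sigma_M)\,,\quad i=1,\dots,n\,.
\end{equation*}
In particular, $\bar y_i-\bar y_j=\bigO(\sigma_M)$ for all $i$ and $j$.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:main} to $\bar y=Hy_0$.
\end{proof}

This is the quasi-consensus property of~\cite[Corollary~1]{Pironti}.

\begin{remark}
The proof also explains the form of the limit. Replace $\bar H$ in~\eqref{eq:poisson} by an arbitrary matrix $\one l^T$ with identical rows. Multiplying on the left by $\alpha^T$ shows that a solution can exist only if $\alpha^T\tilde\Sigma=(\alpha^T\tilde\Sigma\one)\,l^T$, that is, only if $\one l^T=\bar H$.
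\end{remark}

\begin{remark} \label{rem:credit}
Splitting a vector into an invariant part and an element of the range of $I-W$ is the standard step in proving the mean ergodic theorem~\cite[Chap.~2]{Krengel}. The Poisson equation also describes the bias term in dynamic programming with a discount factor close to~$1$~\cite{Blackwell}. Equation~\eqref{eq:poisson} itself is one of the coefficient equations in the proof of~\cite[Lemma~1]{ABN}, multiplied on the right by $\tilde\Sigma$. A relative of~\eqref{eq:key}, for diagonal perturbations and a particular generalized inverse, is~\cite[Proposition~3]{JT}. The simplification here is that \emph{any} solution of the single equation~\eqref{eq:poisson} gives the exact identity~\eqref{eq:key}. There is thus no need to know in advance that an expansion exists or that $H$ is bounded, nor to select a special solution.
\end{remark}

Identity~\eqref{eq:key} was obtained without assuming that $\sigma_M$ is small. As a by-product, it gives a bound that remains valid when the direction $\tilde\Sigma$, and with it $\bar H$, varies.

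\begin{corollary} \label{cor:uniform}
Under Assumption~\ref{ass:W} there is a constant $C$, depending only on $W$, such that $\|H-\bar H\|\leq C\sigma_M$ for every $\Sigma$ satisfying Assumption~\ref{ass:Sigma}.
\end{corollary}
\begin{proof}
The entries of $H$ are nonnegative, by~\eqref{eq:geom} with $A=(I-\Sigma)W$. Moreover $H\one=\one$, because $(I-W+\Sigma W)\one=\Sigma\one$. Hence $HW$ is row stochastic. Rearranging~\eqref{eq:key} gives
\begin{equation} \label{eq:error}
H-\bar H=\sigma_M(Z-HWZ)\,,
\end{equation}
so that $\|H-\bar H\|\leq2\sigma_M\|Z\|$.

Apply Lemma~\ref{lem:range} to a basis of the hyperplane $\{b:\alpha^Tb=0\}$ and extend linearly. This gives a matrix $G$, depending only on $W$, with $(I-W)Gb=b$ whenever $\alpha^Tb=0$. We may then take $Z=G\tilde\Sigma(I-\bar H)$. Since $\|\tilde\Sigma\|=\|\bar H\|=1$, we have $\|Z\|\leq2\|G\|$, and the claim holds with $C=4\|G\|$.
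\end{proof}

\section{Numerical example} \label{sec:num}
We carry out the construction on the second example of~\cite{Pironti}, in which $W$ is not primitive:
\begin{align*}
W&=\begin{pmatrix}
0&1&0&0\\
2/3&0&1/3&0\\
0&1/3&0&2/3\\
0&0&1&0
\end{pmatrix},\\
\tilde\Sigma&=\diag(0.5,\,1,\,0.2,\,0.1)\,.
\end{align*}
Here $\alpha^T=(2,3,3,2)/10$, and each row of $\bar H$ is $(5,15,3,1)/24$. One solution of~\eqref{eq:poisson} is
\begin{equation*}
Z=\frac{1}{240}\begin{pmatrix}
95&-75&-15&-5\\
0&0&0&0\\
-40&-120&120&40\\
-45&-135&117&63
\end{pmatrix}.
\end{equation*}
Since $\|Z\|=3/2$, equation~\eqref{eq:error} gives $\|H-\bar H\|\leq3\sigma_M$ for all $\sigma_M\in(0,1)$.

For $y_0=(0.20,\,0.50,\,0.01,\,0.29)^T$ we find $\bar Hy_0=0.3675\cdot\one$ and
\begin{equation*}
Zy_0=(-0.08375,\;0,\;-0.23,\;-0.23775)^T\,.
\end{equation*}
These entries lie in $[-0.24,0]$, and so do the entries of $HWZy_0$, which are weighted averages of them. By~\eqref{eq:error},
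\begin{equation*}
|\bar y_i-0.3675|\leq0.24\,\sigma_M
\end{equation*}
for every agent $i$ and all $\sigma_M\in(0,1)$. This agrees with the quasi-consensus value $0.37$ reported in~\cite{Pironti}.

\section{Conclusion} \label{sec:concl}
For an irreducible row stochastic influence matrix, one solution of a Poisson equation removes the singularity of the FJ static gain matrix along a fixed direction. The resulting identity~\eqref{eq:key} gives Pironti's theorem, with its rate, in a few lines. It also gives an error bound whose constant depends only on the influence matrix, valid for all susceptibility weights in $(0,1)$.

\end{document}
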